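# How many independent particles can a filtering step produce? A non asymptotic, dimension-free analysis

Claude

*Autonomous unpublished manuscript*

**Abstract** One step of a particle filter turns $N$ samples of the old filtering distribution into samples of the new one. We ask how many new particles can be produced if their joint law must be close, in total variation, to that of an i.i.d. sample of the true filter. The old particles are i.i.d. from an unknown law. The predictive likelihood $g$ is bounded, and is scaled so that $g\le1$. We assume no transition density, smoothness or bound on the dimension. For $0<\gamma\le1/100$ we build a hybrid of sequential importance sampling and of the fully adapted filter. Its output is always within $\gamma^{-c}N^{-1/2}$ of i.i.d., where $c$ is an absolute constant. If the mean of $g$ is at least $3\gamma$, it returns with high probability at least $(1-2\gamma)N/\max(\rho^2,\gamma)$ particles. Here $\rho^2$ is an index of separation of the mixture components, maximized over a neighbourhood of the old law. If moreover $\rho^2\ge\gamma$ and $N\ge\gamma^{-c}$, no algorithm returns $(1+\gamma)N/\rho^2$ particles with error below $\gamma^2/1000$ throughout a neighbourhood twice as large. For an arbitrary Markov kernel, the optimal worst-case rate is thus the inverse of its strong data processing constant. Cost is counted in input particles, not in running time.

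**Keywords** Non Asymptotic Analysis, Particle Filtering, Auxiliary Particle Filtering, Effective Sample Size, Independence, Strong Data Processing.

## 1 Introduction

Consider a hidden Markov chain with states $X_n$ in a standard Borel space $\mathsf X$, and let $\mu_{n|n}$ be the law of $X_n$ given the observations $y_0,\dots,y_n$. We write $\mu(f)$ for an integral, and $\|\cdot\|_{\rm TV}$ for the largest difference between the probabilities of an event. Fix $n$ and $y_n$, and let

$$Q(x,\mathrm dz)\propto p(y_n|z)\,p(\mathrm dz|x),\qquad g(x)=Q(x,\mathsf X),\qquad \Phi(\mu)=\frac{\mu Q}{\mu(g)} .\tag{1}$$

Then $\mu_{n|n}=\Phi(\mu_{n-1|n-1})$. The function $g$ is proportional to the predictive likelihood, and $Q(x,\cdot)/g(x)$ is the optimal conditional importance distribution (CID). Our only standing assumption is that $g$ is bounded. We scale $Q$ so that $g\le1$.

Particle filters apply $\Phi$ to a law which is known only through samples [1] [2]. Standard schemes are sequential importance sampling with the optimal CID, without (SIS) or with (SIR) resampling [3], and the fully adapted auxiliary particle filter (FA) [4]. Petetin and Desbouvries [5] compared their one-step variances for a finite number of particles. They traced the advantage of FA over SIR to conditional independence. They also found that SIS is favoured when the CIDs of the different particles are well separated, and FA when they overlap, and they proposed to switch between the two. Conditional independence was pursued in [6], and orderings of asymptotic variances in [7].

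Conditional independence is weaker than independence, since all FA particles share the error of the old cloud. Propagation of chaos bounds control blocks of $o(N)$ particles [8] [9], and the sampling guarantees of [10] concern a single draw. Rejection sampling [11] does give independent particles, but only about $N\mu(g)$ of them, however much the CIDs overlap. The effective sample size of [12] also ignores this overlap.

We therefore study the following question. *Given $N$ i.i.d. particles from an unknown $\mu$, what is the largest $N'$ for which some algorithm returns $N'$ particles whose joint law is close to $\Phi(\mu)^{\otimes N'}$?* Any statistical procedure designed for i.i.d. data can be applied to such a cloud.

Our answer is $N/\rho_\gamma^2$, up to a factor $1+O(\gamma)$, where $\rho_\gamma$ is defined in (4). It holds in the minimax sense over a neighbourhood of $\mu$, provided $\mu(g)\ge3\gamma$, $\rho_\gamma^2\ge\gamma$, and $N$ exceeds a fixed power of $1/\gamma$. Neither this sample size nor the error bound depends otherwise on the model. The algorithm cuts every CID into a separated part, handled by SIS, and an overlapping part, handled by a corrected FA loop. It computes from the particles how many outputs it can safely return.

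Our question is one of comparison of experiments. For a fixed smooth parametric family, Le Cam's theory [13] predicts that the rate is a ratio of Fisher informations, and our lower bound is a finite sample form of that argument. This theory does not give our upper bound. It applies only beyond a model dependent sample size, and for general kernels the ratio at $\mu$ gives the wrong rate (§5.2). The closest non asymptotic work we know of is sample amplification [14], in which $Q$ is the identity and $\mu$ belongs to a restricted family. For Markov kernels our constant is the contraction coefficient studied in [15] [16].

Several ingredients are borrowed. Splitting a kernel goes back to regeneration methods [17], although we need no common minorant. We use augmented inverse probability weights [18], a negative feedback reminiscent of self-balancing walks [19], and exchangeable pairs [20].

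The algorithms are described in §2, and the two main theorems are proved in §3. In §4 we discuss effective sample sizes, Markov kernels and several time steps. Examples are given in §5.

## 2 SIR, FA and hybrid algorithms

### 2.1 The classical steps

Let $X^1,\dots,X^N$ be i.i.d. from $\mu$, and let $\pi=\Phi(\mu)$. Applying $\Phi$ to their empirical measure gives a mixture of the optimal CIDs, with weights proportional to $g(X^i)$.

- SIR draws one point from each component and resamples $N'$ times. The probability that no index is repeated is at most $e^{-N'(N'-1)/2N}$. If $\pi$ has no atom, independence is lost once $N'\gg\sqrt N$.
- FA draws $N'$ points from the mixture. If $N'/N\to r>0$, the rescaled average of a bounded $f$ has asymptotic variance $\mathrm{var}_\pi(f)+r\,\mu[(Qf-\pi(f)g)^2]/\mu(g)^2$. So the cloud stays away from i.i.d. unless almost all components coincide.
- Rejection keeps $X^i$ with probability $g(X^i)$, and then samples from its CID.

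### 2.2 A separation index

Let $\nu=\sum_i\nu_i\delta_{x_i}$ be finitely supported, with $\nu(g)>0$. Write $\pi=\Phi(\nu)=\sum_iw_ip_i$, where $w_i=\nu_ig(x_i)/\nu(g)$ and $p_i$ is the optimal CID of $x_i$. With the convention $0/0=0$, let

$$\rho^2(\nu)=\sup_{f\in L^2(\pi)}\ \frac{\sum_i(w_i^2/\nu_i)\,[p_i(f)-\pi(f)]^2}{\mathrm{var}_\pi(f)} .\tag{2}$$

The numerator has finite rank, so the supremum is attained. Equivalently, $\rho^2(\nu)$ is the best constant in

$$\nu\big[(Qf-\pi(f)g)^2\big]\le\rho^2(\nu)\,\nu(g)\,\nu Q(f^2).\tag{3}$$

Since $w_i/\nu_i\le1/\nu(g)$, Jensen's inequality gives $\rho^2(\nu)\le1/\nu(g)$.

Fix $\gamma\in(0,1/100]$. To localize, choose any measurable functions $\varphi_1,\dots,\varphi_J:\mathsf X\to[0,1]$ with $0\le J\le e^{1/\gamma}$, and put $\varphi_0=g$. Let $d(\nu,\mu)=\max_{0\le j\le J}|\nu(\varphi_j)-\mu(\varphi_j)|$, and

$$\mathcal V_\gamma(\mu)=\{\nu\text{ finitely supported}:d(\nu,\mu)\le\gamma\},\qquad \rho_\gamma^2=\rho^2_\gamma(\mu)=\sup_{\nu\in\mathcal V_\gamma(\mu)}\rho^2(\nu).\tag{4}$$

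We use $\rho_\gamma$ only when $\mu(g)\ge3\gamma$, in which case $\rho_\gamma^2\le1/(2\gamma)$.

### 2.3 A hybrid SIS/FA algorithm

Let $\alpha=\gamma^{32}$, $m=\lfloor\gamma N/8\rfloor$ and $M=N-2m$. The first $m$ inputs and the next $m$ inputs form two pilot samples, with empirical measures $\mu_1$ and $\mu_2$. If $m=0$ nothing is returned.

We write $q(x,\cdot)$ for the density of $Q(x,\cdot)$ with respect to a measure $\lambda$ which dominates the finitely many components under consideration. Nothing depends on the choice of $\lambda$, and we omit it from integrals. We add a symbol $*$ to $\mathsf X$, with $\lambda(\{*\})=1$. The operator with kernel $u(z)u(z')$ is written $u\otimes u$.

**Hybrid algorithm.**

**C.** *(Cut.)* Let $\tau(z)$ be the $\lceil\alpha m\rceil$-th largest of $q(X^1,z),\dots,q(X^m,z)$. For $x,z\in\mathsf X$ set

$$b(x,z)=(1-\alpha)\min\{q(x,z),\tau(z)/\alpha\},\qquad b(x,*)=s(x)=\int_{\mathsf X}(q-b)(x,\cdot).\tag{5}$$

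**W.** *(Weights and output size.)* If $\mu_1(g)<\gamma$ or $\mu_2(g)<\gamma$, return $\widehat N=0$. Otherwise let $v=\max(\mu_2b,\alpha\tau/4)$ on $\mathsf X$, let $v(*)=\mu_2(s)$, and set

$$G=\int v,\qquad\tilde\pi=\frac{v\lambda}{G},\qquad\beta_x=\frac{b(x,\cdot)}{v}-\frac{g(x)}G .$$

For each $N'\in[\gamma N,N/\gamma]$ of the form $\lfloor j\gamma^2N\rfloor$, $j\in\mathbb N$, set

$$r=\frac{(1+\gamma/4)N'}{M\mu_1(g)},\qquad e(x)=r\,s(x),\qquad o=\frac e{1-e},\qquad\ell=\frac{\mu_2(o\beta)}{\mu_2(o)},$$

$$\widehat\Sigma=\mu_2\big[\beta\otimes\beta+o\,(\beta-\ell)\otimes(\beta-\ell)\big]\quad\text{on }L^2(\tilde\pi).$$

Call $N'$ *admissible* if

$$\sup_xe(x)\le1-\gamma/3\qquad\text{and}\qquad N'\|\widehat\Sigma\|\le(1-\gamma/8)M.\tag{6}$$

Let $\widehat N$ be the largest admissible value, and continue with $N'=\widehat N$. If there is none, return $\widehat N=0$.

**S.** *(SIS part.)* Treat the $M$ remaining inputs $x$ independently. With probability $e(x)$, draw one point from $(q-b)(x,\cdot)/s(x)$, put it in a pool, and set $\psi=\ell$. Otherwise set $\psi=\ell+(\beta_x-\ell)/(1-e(x))$. This gives $\psi^1,\dots,\psi^M$.

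**R.** *(FA part.)* For $t=0,\dots,N'-1$, draw $U^{t+1}$ from $[p_t]\,\tilde\pi$, where

$$p_t=(MI-t\widehat\Sigma)^{-1}\Big(M+\sum_{i=1}^M\psi^i-\sum_{j=1}^t\widehat\Sigma(\cdot,U^j)\Big).\tag{7}$$

Here $[p]$ is $p$ clipped to $[1/2,3/2]$ and then normalized under $\tilde\pi$.

Finally replace the successive symbols $*$ among $U^1,\dots,U^{N'}$ by successive points of the pool, or by a fixed point once the pool is empty. Return the resulting points $Z^1,\dots,Z^{\widehat N}$.

The algorithm uses neither $\mu$ nor $\varphi_1,\dots,\varphi_J$. The first event in (6) is universally measurable, which suffices below.

*Remark 1* With $\widehat\Sigma=0$, (7) is an FA loop, in which all points come from one estimated law. Now take a finite set, let $\widehat\Sigma$ be the centering projection, and let $\psi^i=\widehat\Sigma(\cdot,x^i)$. Then $p_t\tilde\pi$ is the content of the urn $\{x^i\}$ after $t$ draws without replacement. In general (7) is a fractional form of sampling without replacement.

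## 3 A non asymptotic analysis

Let $\varepsilon_N=\gamma^{-c}N^{-1/2}$, where $c$ is a sufficiently large absolute constant.

**Theorem 1** *Let $Q$ be any kernel with $g\le1$, let $0<\gamma\le1/100$, and let the inputs be i.i.d. from any $\mu$ with $\mu(g)>0$.*

*(i) The output of the hybrid algorithm satisfies*

$$\mathrm E\,\big\|\mathrm{Law}(Z^{1:\widehat N}\,|\,\widehat N)-\Phi(\mu)^{\otimes\widehat N}\big\|_{\rm TV}\le\varepsilon_N .$$

*(ii) If $\mu(g)\ge3\gamma$, then with probability at least $1-\varepsilon_N$,*

$$\widehat N\ge\frac{(1-2\gamma)N}{\max(\rho_\gamma^2(\mu),\gamma)} .$$

**Theorem 2** *Let $g\le1$, $0<\gamma\le1/100$, $\mu(g)\ge3\gamma$, $\rho_\gamma^2(\mu)\ge\gamma$ and $N\ge\gamma^{-c}$. Consider any randomized algorithm with $N$ inputs and $N'\ge(1+\gamma)N/\rho_\gamma^2(\mu)$ outputs. There is $\nu\in\mathcal V_{2\gamma}(\mu)$ such that, for inputs i.i.d. from $\nu$, the output law is at total variation distance at least $\gamma^2/1000$ from $\Phi(\nu)^{\otimes N'}$.*

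In the proofs, $K$ denotes a number bounded by a fixed power of $1/\gamma$, and may change from line to line. Increasing $c$, we may assume that $N$ exceeds any such number.

### 3.1 The FA part

We first show that the correction in (7) cancels the dependence caused by the common estimation error. Here $\|\cdot\|_k$ is the norm of $L^k(\tilde\pi)$, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

**Lemma 1** *Let $\tilde\pi$ be a probability and $K_0\ge2$. Let $\psi^1,\dots,\psi^M$ be i.i.d. random functions, drawn from a finite set, with $|\psi|\le K_0$ and $\tilde\pi(\psi)=0$. Let $\widehat\Sigma$ be positive semidefinite, with a symmetric kernel which is bounded by $K_0$ and integrates to zero in each variable. Assume that $N'\le K_0M$ and $N'\|\widehat\Sigma\|\le(1-1/K_0)M$. Put $\bar\psi=\mathrm E\psi$ and $\kappa=\|\widehat\Sigma-\mathrm E\,\psi\otimes\psi\|_{\rm HS}$. Then for every probability density $h$, step R gives*

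$$\|\mathrm{Law}(U^{1:N'})-(h\tilde\pi)^{\otimes N'}\|_{\rm TV}\le K\Big(\frac1{\sqrt M}+\kappa+\sqrt M\|\bar\psi\|_4^2+\sqrt M\|1+\bar\psi-h\|_2\Big),$$

*where $K$ is a fixed power of $K_0$.*

*Proof* In this proof $K$ denotes powers of $K_0$, and we may assume that $M\ge K$. Let

$$C=\widehat\Sigma/M,\qquad L_t=(I-tC)^{-1},\qquad w_t=p_t-1,\qquad\iota=M^{-1/2}+\|\bar\psi\|_4 .$$

For $t\le N'$, $L_t$ has norm at most $K_0$ on $L^2$. Since $L_t=I+tCL_t$, it has norm at most $K$ on $L^\infty$. Hence $|w_t|\le K$. Also $\tilde\pi(p_t)=1$. From $(|w|-\frac12)_+\le w^2/2$ we get, whenever $\tilde\pi(p)=1$,

$$\tfrac13\le[p]\le3,\qquad\|[p]-p\|_2\le2\|p-1\|_4^2 .\tag{8}$$

*Step 1: size of $w_t$.* By (7), $w_{t+1}-w_t=-L_{t+1}(C(\cdot,U^{t+1})-Cp_t)$. Therefore $w_t=w_0-\mathcal M_t-\mathcal D_t$, where

$$\mathcal M_t=\sum_{j<t}L_{j+1}\big(C(\cdot,U^{j+1})-C[p_j]\big),\qquad\mathcal D_t=\sum_{j<t}L_{j+1}C([p_j]-p_j).$$

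For each $z$, $\mathcal M_t(z)$ is a martingale with increments bounded by $K/M$. Let $W=\|w_0\|_4+\max_t\|\mathcal M_t\|_4$. The Burkholder and Doob inequalities, applied at each $z$, give $\mathrm EW^4\le K\iota^4$.

By (8), $\|\mathcal D_t\|_\infty\le K_1\max_{j<t}\|w_j\|_4^2$ for some power $K_1$ of $K_0$. If $W\le1/(4K_1)$, induction gives $\|w_t\|_4\le2W$ for all $t$. Otherwise $\|w_t\|_4\le K\le4KK_1W$. Thus

$$\mathrm E\max_t\|w_t\|_4^4\le K\iota^4,\qquad\mathrm E\|\mathcal D_t\|_2^2\le K\iota^4 .\tag{9}$$

*Step 2: an exchange identity.* Let $\psi'^1,\dots,\psi'^M$ be independent copies of $\psi$, independent of everything else, and let $\Delta^i=\psi'^i-\psi^i$. For given outputs, replacing $\psi^i$ by $\psi'^i$ changes $p_j$ into $p_j+\delta^i_j$, where $\delta^i_j=L_j\Delta^i/M$. The corresponding likelihood ratio of $U^{1:t}$ is

$$\Lambda^i_t=\prod_{j<t}\big(1+D^i_j(U^{j+1})\big),\qquad D^i_j=\frac{[p_j+\delta^i_j]}{[p_j]}-1 .$$

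Exchanging $\psi^i$ and $\psi'^i$ shows that $\mathrm E[\phi(U^{1:t})\Delta^i\Lambda^i_t]=-\mathrm E[\phi(U^{1:t})\Delta^i]$ for bounded $\phi$. Since $\psi'^i$ is independent of the outputs,

$$\mathrm E[w_0-\bar\psi\,|\,U^{1:t}]=\mathrm E\Big[\frac1{2M}\sum_i\Delta^i(\Lambda^i_t-1)\,\Big|\,U^{1:t}\Big].\tag{10}$$

*Step 3: linearization.* Martingales now refer to the filtration generated by all the $\psi^i,\psi'^i$ and the successive outputs. We drop the index $i$. The variables $D_j(U^{j+1})$ are martingale differences bounded by $K/M$, so $\mathrm E(\Lambda_j-1)^2\le K/M$. Writing $\Lambda_t-1=\sum_{j<t}\Lambda_jD_j(U^{j+1})$, we get

$$\mathrm E\Big(\Lambda_t-1-\sum_{j<t}D_j(U^{j+1})\Big)^2\le K/M^2 .$$

We have $\tilde\pi(\delta_j)=0$ and $|\delta_j|\le K/M\le1/4$. So the clipped versions of $p_j+\delta_j$ and $p_j$ differ by $\delta_j+\delta'$, where $|\delta'|\le|\delta_j|$ and $\delta'$ vanishes outside $\{|w_j|>1/4\}$. That set has measure at most $16\|w_j\|_2^2$. The two normalizing constants differ by $\tilde\pi(\delta')$, and the reciprocal of the clipped $p_j$ is within $2|w_j|$ of $1$. It follows that

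$$\|D_j-\delta_j\|_2\le K\|w_j\|_2/M .$$

By (9) and the orthogonality of martingale differences,

$$\Lambda_t-1=\sum_{j<t}\big(\delta_j(U^{j+1})-\tilde\pi([p_j]\delta_j)\big)+\mathcal R_t,\qquad\mathrm E\mathcal R_t^2\le K\iota^4 .$$

Insert this into (10). The main term is the martingale $\widetilde{\mathcal M}_t$ obtained from $\mathcal M_t$ by replacing the kernel of $L_{j+1}C$ by that of $\widetilde CL_j$, where

$$\widetilde C=\frac1{2M^2}\sum_i\Delta^i\otimes\Delta^i .$$

The mean of $M\widetilde C$ is $\mathrm E\,\psi\otimes\psi-\bar\psi\otimes\bar\psi$. Also $L_j$ commutes with $C$, and $L_{j+1}-L_j=L_{j+1}CL_j$. Hence

$$\mathrm E\|\widetilde CL_j-L_{j+1}C\|_{\rm HS}^2\le KM^{-2}(M^{-1}+\kappa^2+\iota^4).$$

Orthogonality and $[p_j]\le3$ then give $\mathrm E\|\widetilde{\mathcal M}_t-\mathcal M_t\|_2^2\le K(\iota^4+\kappa^2/M)$.

*Step 4: conclusion.* In $\mathrm E[w_t|U^{1:t}]$, the main term of (10) therefore cancels $\mathcal M_t$. The conditional density of $U^{t+1}$ given $U^{1:t}$ is $k_t=\mathrm E\big[[p_t]\,\big|\,U^{1:t}\big]$. With $\bar h=[1+\bar\psi]$, (8) and (9) give

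$$\mathrm E\|k_t-\bar h\|_2^2\le K(\iota^4+\kappa^2/M).$$

Since $\bar h\ge1/3$, the chain rule and the inequality $\mathrm{KL}\le\chi^2$ show that

$$\mathrm{KL}\big(\mathrm{Law}(U^{1:N'})\,\|\,(\bar h\tilde\pi)^{\otimes N'}\big)\le K(M\iota^4+\kappa^2).$$

Likewise the divergence of $(h\tilde\pi)^{\otimes N'}$ from $(\bar h\tilde\pi)^{\otimes N'}$ is at most $3N'\|h-\bar h\|_2^2$. Pinsker's inequality and (8) finish the proof. □

### 3.2 The cut

The next lemma says that (3) almost survives if the test function may depend on the parent particle on the separated part. This is the step which removes the need for regularity.

**Lemma 2** *Let $\mu(g)\ge3\gamma$, and let $\sigma$ be finitely supported with $d(\sigma,\mu)\le\gamma/2$. Define $b$ and $s$ by (5) from any function $\tau\ge0$, and let*

$$B=\{z:\ \sigma\{x:q(x,z)>\tau(z)\}>3\alpha\}.$$

*Let $X\sim\sigma$, let $H$ be a bounded random variable on the same probability space, and let $f$ be a function. Set*

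$$A=\int_{\mathsf X}b(X,\cdot)f+s(X)H,\qquad V=\int_{\mathsf X}b(X,\cdot)f^2+s(X)H^2 .$$

*If $\mathrm EV<\infty$, then*

$$\sqrt{\mathrm EA^2}\le\big(\rho_\gamma\sqrt{\sigma(g)}+\gamma^4\big)\sqrt{\mathrm EV}+\frac2{\sqrt\gamma}\Big(|\mathrm EA|+\sqrt{\mathrm E[Q(X,B)V]}\Big).$$

*Proof* Let $\epsilon=\gamma^{10}$ and $k=\lceil\gamma^{-23}\rceil$. Take i.i.d. copies $(X_i,H_i)$, $i\le k$. Write $q_i,b_i,g_i,A_i,V_i$ for the corresponding quantities, and $\sigma_k$ for the empirical measure of the $X_i$. Define

$$F_i=1_{B^c}\,\frac{b_if+((1-\alpha)q_i-b_i)H_i}{q_i},\qquad a_i=\int q_iF_i .$$

Jensen's inequality gives $a_i^2\le\int q_iF_i^2\le V_i$. Since $s\ge\alpha g$, the Cauchy–Schwarz inequality gives

$$|A_i-a_i|\le\big(\sqrt\alpha+\sqrt{Q(X_i,B)}\big)\sqrt{V_i}.\tag{11}$$

We replace the $F_i$ by the single function $F=\sum_iq_iF_i/\sum_iq_i$. Outside $O_i=\{q_i>\tau/\alpha\}$, $F_i$ equals $(1-\alpha)f1_{B^c}$, which does not depend on $i$. Thus

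$$\begin{aligned}D:=\sum_i\int q_i(F_i-F)^2&=\sum_{i<j}\int\frac{q_iq_j(F_i-F_j)^2}{\sum_lq_l}\\&\le2\sum_{i\ne j}\int q_iF_i^2\,\frac{q_j}{q_i+q_j}1_{O_i\cup O_j}.\end{aligned}$$

Fix $z\notin B$. With probability at least $1-3\alpha$ we have $q_j(z)\le\tau(z)$, and then $1_{O_i\cup O_j}\,q_j/(q_i+q_j)\le\alpha$ at $z$. Averaging first over $X_j$, we get $\mathrm ED\le8\alpha k^2\,\mathrm EV$.

The vector $(\int q_iF)_{i\le k}$ is within Euclidean distance $\sqrt D$ of $(a_i)_{i\le k}$, and has the same sum. On the event $\mathcal G=\{d(\sigma_k,\sigma)\le\epsilon\}$ we have $\sigma_k\in\mathcal V_\gamma(\mu)$ and $\sum_ig_i\ge\gamma k$. Applying (3) to $\sigma_k$ and $F$ gives, on $\mathcal G$,

$$\Big(\sum_ia_i^2\Big)^{1/2}\le\rho_\gamma\Big((\sigma(g)+\epsilon)\sum_iV_i\Big)^{1/2}+\sqrt D+\frac{|\sum_ia_i|}{\sqrt{\gamma k}} .\tag{12}$$

By Hoeffding's inequality, $\mathrm P(\mathcal G^c|X_1,H_1)\le2(J+1)e^{-\gamma^{-3}/4}\le\epsilon$. Moreover $\mathrm E(\sum_ia_i)^2\le k\,\mathrm EV+k^2(\mathrm Ea_1)^2$. Multiply (12) by $1_{\mathcal G}/\sqrt k$ and take $L^2$ norms. Using $\rho_\gamma^2\le1/\gamma$, we obtain

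$$\sqrt{\mathrm Ea_1^2}\le\Big(\rho_\gamma\sqrt{\sigma(g)}+\epsilon+\sqrt{\frac\epsilon\gamma}+\sqrt{8\alpha k}+\frac1{\sqrt{\gamma k}}\Big)\sqrt{\mathrm EV}+\frac{|\mathrm Ea_1|}{\sqrt\gamma}.$$

We return from $a_1$ to $A$ by (11). This adds the term involving $B$, and adds at most $2\sqrt{\alpha/\gamma}$ inside the large parentheses. For $\gamma\le1/100$ the five small terms sum to less than $\gamma^4$. □

### 3.3 Proof of Theorem 1

*Reduction to finite support.* Replace the input law $\mu$ by the empirical measure $\mu'$ of $T$ independent draws from $\mu$. The probability of any fixed event concerning the algorithm is then a V-statistic with a bounded kernel. So is $(\mu'Q)^{\otimes k}(E)$, for any fixed $k$ and $E$. As $T\to\infty$ these converge almost surely to their values at $\mu$.

It is thus enough to take a finitely supported input law $\mu'$. We prove (i) with target $\Phi(\mu')$, and (ii) under the condition $d(\mu',\mu)\le\gamma^3/4$. We fix $\lambda$ dominating $\mu'Q$.

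*The pilot quantile.* Let $B'=\{z\in\mathsf X:\mu'b(z)<\alpha\tau(z)/4\}$, and let $B$ be the set of Lemma 2 for $\sigma=\mu_2$. We claim that

$$\mathrm E\int_{B'}\tau\le K/N^2,\qquad\mathrm E\,\mu_2Q(B)\le K/N^2 .\tag{13}$$

Fix $z$. If $z\in B'$ then $\mu'\{q(\cdot,z)\ge\tau(z)\}<\alpha/2$. So at least $\alpha m$ points of the first pilot lie in the set

$$\{x:\ \mu'\{q(\cdot,z)\ge q(x,z)\}<\alpha/2\},$$

whose mass is at most $\alpha/2$. By Hoeffding's inequality this has probability at most $e^{-N/K}$, even given one pilot point. Since $\tau\le\mu_1q/\alpha$, the first bound follows by integrating over $z$.

Similarly, the set $\{x:\mu'\{q(\cdot,z)>q(x,z)\}\le2\alpha\}$ has mass at least $2\alpha$. Except with probability $e^{-N/K}$ it contains $\lceil\alpha m\rceil$ points of the first pilot, and then $\mu'\{q(\cdot,z)>\tau(z)\}\le2\alpha$. Given one point of the second pilot, the probability that $z\in B$ is therefore at most $2e^{-N/K}$. This proves (13).

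The definition of $v$ gives

$$\max\{|v-\mu'b|,\ v-\mu_2b\}\le|\mu_2b-\mu'b|+\tau1_{B'}.\tag{14}$$

*Proof of (i).* There are at most $K$ candidates $N'$, and $\widehat N$ is a function of the pilots. It suffices to fix $N'$, and to bound the expectation of the error given the pilots on the event $\mathcal A$ that $N'$ is admissible. At a cost $K/N$ we include in $\mathcal A$ the condition $|\mu_1(g)-\mu'(g)|\le\gamma^3$.

Put $\tau(*)=1$. Then $\int\tau\le K$ and $b\le K\tau$. On $\mathcal A$,

$$\tau/K\le v\le K\tau,\qquad\gamma\le G\le5/4,\qquad|\beta|,\ |\ell|,\ o,\ |\psi|\le K .\tag{15}$$

Given the pilots, the $\psi^i$ are i.i.d., with

$$\bar\psi=\mu'(\beta),\qquad\mathrm E\,\psi\otimes\psi=\mu'\big[\beta\otimes\beta+o\,(\beta-\ell)\otimes(\beta-\ell)\big].$$

We apply Lemma 1, taking for $h\tilde\pi$ the law with $\lambda$-density $\mu'b/\mu'(g)$.

Let $u=\mu'b/v-1$. Then $\tilde\pi(u)=\mu'(g)/G-1$, and

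$$\bar\psi=u-\tilde\pi(u),\qquad1+\bar\psi-h=(1-G/\mu'(g))\,\bar\psi .$$

So the last two terms in Lemma 1 are at most $K\sqrt N\|u\|_4^2$. Given the first pilot, $(\mu_2b-\mu'b)/\tau$ is at each point an average of $m$ independent centered variables bounded by $K$. With (13)–(15), this gives $\mathrm E[1_{\mathcal A}\|u\|_4^4]\le K/N^2$.

At $(z,z')$, the kernel of $\widehat\Sigma-\mathrm E\,\psi\otimes\psi$ is a linear combination, with coefficients bounded by $K$, of the numbers $(\mu_2-\mu')(\phi_0\phi_z\phi_{z'})$. Here $\phi_0\in\{1,o\}$, $\phi_z\in\{1,g,b(\cdot,z)/\tau(z)\}$, and likewise for $\phi_{z'}$. These functions depend on the first pilot only, and are bounded by $K$ under the first condition of (6). Since $\tilde\pi\le K\tau\lambda$, we get $\mathrm E[1_{\mathcal A}\kappa^2]\le K/N$.

On average over the pilots, $U^{1:N'}$ is therefore within $K/\sqrt N$ of an i.i.d. sample from $\mu'b/\mu'(g)$.

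It remains to replace the symbols $*$. An input which feeds the pool has $\psi=\ell$, whatever its value. So given the pilots and the size of the pool, the pool points are i.i.d. with density $\mu'(q-b)/\mu'(s)$, and are independent of $U^{1:N'}$. With an unlimited pool, i.i.d. symbols would give i.i.d. points with density $\mu'q/\mu'(g)$, as required.

The number of stars among i.i.d. symbols is binomial, with mean $n_*=N'\mu'(s)/\mu'(g)\ge\alpha N'$. The size of the pool is binomial, with mean $Mr\mu'(s)\ge(1+\gamma/5)n_*$. By Chebyshev's inequality, each falls on the wrong side of $(1+\gamma/10)n_*$ with probability at most $K/N$. This proves (i).

*Proof of (ii).* Let $R=\max(\rho_\gamma^2,\gamma)\le1/(2\gamma)$. The grid contains an $N'$ between $(1-2\gamma)N/R$ and $(1-\gamma)N/R$. We show that it is admissible with high probability.

By Hoeffding's inequality, except with probability $K/N$, both $d(\mu_1,\mu)$ and $d(\mu_2,\mu)$ are at most $\gamma^3/2$. We work on this event, on which $\mu_1(g),\mu_2(g)\ge\gamma$ and $r\le2/\gamma^2$. If $|\sigma(g)-\mu_1(g)|\le\gamma^3$, then

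$$r\rho_\gamma^2\sigma(g)\le\frac{(1+\gamma/4)(1-\gamma)}{1-\gamma/4}(1+\gamma^2)\le1-\frac\gamma2+\gamma^2,$$

and hence

$$r\big(\rho_\gamma\sqrt{\sigma(g)}+\gamma^4\big)^2\le1-\gamma/3 .\tag{16}$$

For the first condition in (6), fix any $x$, enlarging $\lambda$ if necessary. Apply Lemma 2 with $\sigma=(1-\alpha)\mu_1+\alpha\delta_x$, $f=0$ and $H=\pm1_{\{X=x\}}$, the sign being fair and independent. The exceptional set of the lemma is empty by the definition of $\tau$, and $\mathrm EA=0$. With (16) we get $r\,s(x)^2\le(1-\gamma/3)s(x)$, which is the condition.

For the second condition, let $\tilde\pi(f)=0$ and $\tilde\pi(f^2)=1$. Put $a(x)=\int b(x,\cdot)f$, where the integral includes $*$, and $\bar a=\mu_2(oa)/\mu_2(o)$. Then

$$G^2\langle f,\widehat\Sigma f\rangle=\mu_2\big[a^2+o(a-\bar a)^2\big].$$

Apply Lemma 2 with $\sigma=\mu_2$ and

$$H=f(*)+r\,\frac{a(X)-\bar a}{1-e(X)} .$$

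Then $A=a+o(a-\bar a)$. Let $Y=\mu_2[o(1+o)(a-\bar a)^2]$. Since $\mu_2[o(a-\bar a)]=0$, expanding the squares gives

$$\mathrm EA=\mu_2(a),\qquad\mathrm EA^2=G^2\langle f,\widehat\Sigma f\rangle+Y,\qquad\mathrm EV=\int(\mu_2b)f^2+rY\le G+rY .$$

Let $\Gamma=\mu_2Q(B)+\int(v-\mu_2b)$. The bounds (15) hold, since they do not use the second condition of (6), and they give $V\le K$. Since $\int vf=0$, the Cauchy–Schwarz inequality gives $(\mathrm EA)^2\le K\Gamma$. Lemma 2 and (16) now yield $r\,\mathrm EA^2\le\mathrm EV+K\Gamma$. The terms $rY$ cancel, and $G\ge\mu_2(g)$, so

$$\frac{N'}M\|\widehat\Sigma\|\le\frac{\mu_1(g)}{(1+\gamma/4)G}+K\Gamma\le1-\frac\gamma5+K\Gamma .$$

By (13) and (14), $\mathrm E\Gamma\le K/\sqrt N$. Markov's inequality completes the proof. □

### 3.4 Proof of Theorem 2

Let $\sigma$ be a prior, let $\pi=\Phi(\sigma)$, and let $u$ be bounded with $\sigma(u)=0$. The density $\bar u$ of $(u\sigma)Q$ with respect to $\sigma Q$ satisfies $|\bar u|\le\sup|u|$, and

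$$\frac{\mathrm d\Phi((1+tu)\sigma)}{\mathrm d\pi}=\frac{1+t\bar u}{1+t\pi(\bar u)},\qquad\mathrm{cov}_\pi(\bar u,f)=\frac{\sigma[u(Qf-\pi(f)g)]}{\sigma(g)} .\tag{17}$$

We first find an almost extremal direction $u$ with $|u|\le K$.

Choose $\nu\in\mathcal V_\gamma(\mu)$ with $\rho^2(\nu)\ge(1-\gamma/4)\rho_\gamma^2$, and a centered $f$ attaining (2). Put $a=Qf$, $V=Q(f^2)$, $\theta=\rho^2(\nu)\nu(g)$ and $\epsilon=\gamma^3$. After scaling, $\nu(a)=0$ and $\nu(a^2)=\theta\nu(V)=1$. Let $E=\{x\in\mathrm{supp}\,\nu:|a(x)|>\epsilon^{-2}\}$. There are two cases.

- Some $x\in E$ has $a(x)^2\ge(1-\epsilon)\theta V(x)$. Take $\sigma=(1-\epsilon^2)\nu+\epsilon^2\delta_x$ and $a'=a1_{\{x\}}$. Then $\sigma(a^2)\ge\epsilon^2a(x)^2\ge\epsilon^{-2}$ and $\sigma(a)=\epsilon^2a(x)$.
- There is no such $x$. Then $\nu[(a^2-\theta V)1_{E^c}]\ge\epsilon\,\nu(a^21_E)$, so $\nu(a^21_{E^c})\ge\epsilon/2$. Also $\nu(E)\le\epsilon^4$ and $|\nu(a1_{E^c})|\le\epsilon^2$. Take $\sigma=\nu(\cdot|E^c)$ and $a'=a$.

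Rescale $f$ so that $\sigma(a^2)=1$. In both cases $\|\sigma-\nu\|_{\rm TV}\le\epsilon^2$, $|a'|\le K$ on the support of $\sigma$, and

$$\sigma[(a-a')^2]\le\epsilon^2,\qquad|\sigma(a)|\le\epsilon,\qquad(1-\epsilon)\theta\,\sigma(V)\le1 .$$

Let $u$ be $a'$ centered and normalized in $L^2(\sigma)$, and let $\pi=\Phi(\sigma)$. The $L^2(\sigma)$ norm of $\pi(f)g$ is at most $\epsilon/\sqrt\gamma$, so $\sigma[u(a-\pi(f)g)]\ge1-6\epsilon-\epsilon/\sqrt\gamma\ge1-\gamma^2$. By (17) and the Cauchy–Schwarz inequality,

$$\mathcal I:=\mathrm{var}_\pi(\bar u)\ge\frac{(1-\gamma^2)^2}{\sigma(g)\sigma(V)}\ge(1-\gamma/2)\rho_\gamma^2 .$$

Now let $\sigma'=(1+u/\sqrt N)\sigma$. Both $\sigma$ and $\sigma'$ lie in $\mathcal V_{2\gamma}(\mu)$. Discarding outputs, we may take $N'=\lceil(1+\gamma)N/\rho_\gamma^2\rceil\le KN$.

We use the Hellinger distance $d_H(P,P')=(1-\int\sqrt{\mathrm dP\,\mathrm dP'})^{1/2}$, which satisfies $d_H^2\le\|\cdot\|_{\rm TV}$. By Taylor's formula and (17), up to errors of at most $KN^{-3/2}$,

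$$d_H^2(\sigma,\sigma')=\frac1{8N},\qquad d_H^2(\Phi(\sigma),\Phi(\sigma'))=\frac{\mathcal I}{8N}.$$

The quantity $1-d_H^2$ is multiplicative over products, and $N'\mathcal I/N\ge1+0.49\gamma$. Let $\chi(t)=(1-e^{-t/8})^{1/2}$. Up to $K/\sqrt N$, the two input laws are at distance $\chi(1)$, and the two target laws are at distance at least $\chi(1+0.49\gamma)\ge\chi(1)+\gamma/13$.

An algorithm cannot increase $d_H$. If its error is at most $\varepsilon$ under both priors, the triangle inequality gives $2\sqrt\varepsilon\ge\gamma/13-K/\sqrt N\ge\gamma/15$. Hence $\varepsilon\ge\gamma^2/900$. □

## 4 Discussion

### 4.1 Independent particles vs. efficient particles

The number of efficient particles $1/\sum_iw_i^2$ [12] depends on the weights alone. The index (2) combines the weights with the distances between the components, which are the two effects identified in [5]. If the components coincide, $\rho(\nu)=0$. If they are mutually singular, taking for $f$ the indicator of a set carrying one component gives

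$$\max_i(1-w_i)\frac{w_i}{\nu_i}\le\rho^2(\nu)\le\max_i\frac{w_i}{\nu_i}.\tag{18}$$

For $\nu$ uniform on $N$ points and small weights, $N/\rho^2(\nu)$ is then close to $1/\max_iw_i$, the effective sample size of [21].

*Remark 2* Optimality is meant in the minimax sense. For fixed $\varphi_j$, $\rho_\gamma$ decreases to a limit $\rho_0$ as $\gamma\to0$. If $\rho_0>0$, the rates in Theorems 1 and 2 both tend to $1/\rho_0^2$. Some neighbourhood is needed, since an algorithm designed for a single $\mu$ could ignore its inputs.

### 4.2 Markov kernels

Let $g\equiv1$ and $J=0$. Then $\rho_\gamma^2$ is the supremum $\eta(Q)$ of (2) over all finitely supported priors. For fixed $f$, both $\nu[(Qf)^2]$ and $\nu Q(f^2)$ are linear in $\nu$, and the extreme points of $\{\nu:\nu Qf=0\}$ have at most two atoms. Optimizing over $f$ for two atoms gives

$$\eta(Q)=\sup_{x,x',\,0<p<1}\ p(1-p)\int\frac{(q(x,\cdot)-q(x',\cdot))^2}{p\,q(x,\cdot)+(1-p)\,q(x',\cdot)} .\tag{19}$$

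This is the contraction coefficient of $Q$ for both the $\chi^2$ and the Kullback–Leibler divergences [15] [16].

**Corollary 1** *Let $0<\gamma\le1/100$ and $N\ge\gamma^{-c}$, and let $Q$ be any Markov kernel with $\eta(Q)\ge\gamma$. One algorithm converts $N$ i.i.d. samples of any unknown $\mu$ into $\lfloor(1-2\gamma)N/\eta(Q)\rfloor$ samples within $2\varepsilon_N$ of i.i.d. samples of $\mu Q$. Every algorithm with at least $(1+\gamma)N/\eta(Q)$ outputs has error at least $\gamma^2/1000$ for some $\mu$.*

*Proof* Truncate or pad the output in Theorem 1, and apply Theorem 2. □

The worst pair of states thus decides the rate, whatever the size of the state space.

### 4.3 Several time steps

Let $Q_n$, $g_n\le1$ and $\rho_{n,\gamma}$ refer to step $n$, and let $0<\gamma\le1/100$.

**Corollary 2** *(a) Start from $N_0$ i.i.d. samples of $\mu_{0|0}$. Suppose that at each step $\mu_{n-1|n-1}(g_n)\ge3\gamma$ and*

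$$N_n\le\frac{(1-2\gamma)N_{n-1}}{\max(\rho^2_{n,\gamma}(\mu_{n-1|n-1}),\gamma)}.$$

*Then the iterated hybrid algorithm, truncated or padded to $N_n$ particles, is within $2\sum_{t<n}\varepsilon_{N_t}$ of $\mu_{n|n}^{\otimes N_n}$.*

*(b) Suppose that at each step $g_n\ge3\gamma$, and that (2) is at most $1-2\gamma$ for all finitely supported priors. Let $N\ge2$ and $k=\lceil2\gamma^{-1}\log N\rceil$. Start from $N$ i.i.d. samples of $\mu_{0|0}$. With two clouds of $N$ particles, one obtains at every time $n$ a cloud within $4k\varepsilon_N+2/N$ of $\mu_{n|n}^{\otimes N}$.*

*Proof* Part (a) follows from Theorem 1 and the triangle inequality, since Markov kernels do not increase total variation.

For (b), start a new cloud from $N$ copies of a fixed state at times $k,2k,\dots$. Run each cloud for $2k$ steps, and report the older one. By (a), it is within $4k\varepsilon_N$ of an i.i.d. sample from the exact filter started from its own initial law. It remains to bound the effect of that law after at least $k$ steps.

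By the law of large numbers, (3) holds with constant $1-2\gamma$ for all priors and all bounded $f$. By (17), each step then multiplies the Fisher information of a path of priors by at most $1-2\gamma$. The segment between two initial laws has bounded score at each $t\in(0,1)$, and information at most $1/(t(1-t))$. Integrating along it, the two filters are within $2(1-2\gamma)^{k/2}\le2/N^2$ in total variation. Their $N$-fold products are within $2/N$. □

*Remark 3* The theorems count input particles and treat the integrals in steps C, W and R as exact. Since $\widehat\Sigma$ has rank at most $m$, (7) reduces to a finite linear system. We have not optimized the running time or the exponent $c$, which is large, so the constants are not meant for practical use.

## 5 Examples

### 5.1 ARCH model

Consider the ARCH model of [5, §5.1], with state variance $\beta_0+\beta_1x^2$ and observation noise variance $R$. The optimal CID is $\mathcal N(ay_n,aR)$, where $a$ depends on $x$ and lies in $[a_0,1]$, with $a_0=\beta_0/(\beta_0+R)$.

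By (2), $\rho^2(\nu)\le\eta/\nu(g)$, where $\eta$ is the coefficient (19) of the CID kernel. For two densities $q,q'$, the expression in (19) equals $1-\int qq'/(pq+(1-p)q')$. By the Cauchy–Schwarz inequality this is at most $1-(\int\sqrt{qq'})^2$. Hence

$$\eta\le1-\frac{2\sqrt{a_0}}{1+a_0}\exp\Big(-\frac{(1-a_0)^2y_n^2}{2R(1+a_0)}\Big).$$

For the parameters $(\beta_0,\beta_1,R)=(9,5,1)$ used in [5] and $|y_n|\le3$, we get $\eta<1/40$. If $\mu(g)\ge3\gamma$, Theorem 1 gives at least $40(1-2\gamma)(\mu(g)-\gamma)N$ particles with probability $1-\varepsilon_N$. Rejection gives about $\mu(g)N$.

### 5.2 A partly frozen state

On $[-1,1]$, let $0<a,\theta<1$ and

$$Q(x,\mathrm dz)=a\,\delta_x(\mathrm dz)+(1-a)\,\big(1+\theta\,\mathrm{sgn}(x)\,\mathrm{sgn}(z)\big)\frac{\mathrm dz}2 .$$

Formula (19) gives $\eta=a+(1-a)\theta^2$.

Let $\mu$ be uniform. Evaluated at $\mu$ itself, the best constant in (3) is $(a+(1-a)\theta)^2<\eta$. This is the ratio of Fisher informations at $\mu$.

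Now take for $\nu$ a large empirical measure of $\mu$. Let $f=\mathrm{sgn}$ on its atoms and $f=\theta\,\mathrm{sgn}$ elsewhere. The ratio in (2) tends to $\eta$, so $\rho_\gamma^2(\mu)=\eta$ for every choice of the $\varphi_j$.

For $a=0.1$ and $\theta=0.3$, the rates compare as follows.

| Method | $N'/N$ |
|---|---|
| SIS or rejection | 1 |
| Regeneration from the largest common minorant | 2.7 |
| Hybrid algorithm as $\gamma\to0$ (optimal) | 5.5 |
| Fisher information at $\mu$ (excluded by Theorem 2) | 7.3 |

### 5.3 Trajectories

If particles are trajectories, each new state determines its parent, and the components are mutually singular. Assume that $\mu$ has no atom, that $\sup g=1$ and that $\mu(g)\ge3\gamma$. Apply (18) to a large empirical measure of $\mu$, with a small atom added where $g$ is nearly maximal. This gives $\rho_\gamma^2\ge1/\mu(g)$. In the sense of Theorem 2, no algorithm improves on rejection by a factor $1+\gamma$. Any gain over rejection in this setting therefore requires discarding part of the trajectory.

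## 6 Conclusion

We determined how many nearly independent particles a filtering step with bounded predictive likelihood can produce from $N$ independent ones. When $\mu(g)\ge3\gamma$, $\rho_\gamma^2\ge\gamma$ and $N$ exceeds a fixed power of $1/\gamma$, the local minimax answer is $N/\rho_\gamma^2$ up to a factor $1+O(\gamma)$, in any dimension and with no regularity of the transition. It is attained by using SIS and FA within the same step: SIS on the separated part of each component, and FA without replacement on the overlapping part. Whether the same guarantee can be reached in time linear in $N$ remains open.
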